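# Necessary and sufficient conditions on the volume constraint for horizon-robust Poisson–mass preconditioning of nonlocal diffusion problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the domains on which a local Poisson solver plus an inverse lumped mass matrix is a horizon-robust preconditioner for volume-constrained nonlocal diffusion. Lu, Nie, Zhang and Zhang proved robustness for small horizons on a fixed Lipschitz polyhedron. For their class of integrable kernels and linear elements on quasi-uniform meshes, we prove that the condition number is comparable to a ratio of two capacities, with constants independent of the domain, the mesh size and the horizon. A corresponding formula holds without discretization on every bounded open set. In the plane, the ratio is bounded over all horizons if and only if the constrained region satisfies a measure density condition up to a polar set. No regularity or connectedness is assumed. When the lower density $\theta$ is small, the worst condition number lies between constant multiples of $\log(1/\theta)/\log\log(1/\theta)$ and $1/\theta$, and both orders are attained on polygons. In dimensions $d\ge3$, measure density is sufficient but not necessary. It becomes necessary under a lower bound on Hausdorff content of some dimension greater than $d-2$.

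## 1. Introduction

Nonlocal diffusion and peridynamics replace derivatives by interactions over a horizon $\delta$, and replace Dirichlet boundary conditions by constraints on a region outside the domain [2, 3]. The resulting linear systems have been treated by multigrid methods [4], Schwarz methods [5] and Toeplitz-based preconditioners [6]. For conforming finite elements, Lu, Nie, Zhang and Zhang [1] recently introduced
$$
B_h=G_h+\beta\delta^2D_h^{-1},
$$
where $G_h$ is a local Poisson solver and $D_h$ is the lumped mass matrix. They proved that $B_h$ is robust in the mesh size $h$ and in $\delta\le\delta_0$ on a Lipschitz polyhedron $\Omega$. Both $\delta_0$ and the spectral bounds depend on $\Omega$, through a reflection across its boundary.

There is a reason to expect a real dependence on $\Omega$. The nonlocal operator detects the constrained region $E=\mathbb R^d\setminus\Omega$ through its volume, whereas the Poisson solver detects it through its capacity. These can differ greatly near a narrow notch or a small inclusion. We therefore ask for which constraints $B_h$ is robust, and how large the condition number is when it is not.

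As in [1], the question reduces to comparing a $K$-functional on $\Omega$ with one on $\mathbb R^d$. Earlier work on related comparisons gives sufficient conditions and counterexamples. Chen and Song [7] compared subordinate killed and killed subordinate processes under an exterior cone condition. Brasco and Salort [8] identified the associated interpolation spaces on convex and Lipschitz sets, and gave a counterexample with slits. Further counterexamples appear in [9], and interpolation under measure-theoretic assumptions is developed in [10]. In view of these results, the sufficiency of a density condition is to be expected. Our main concern is necessity.

Measure density is known to be necessary for Sobolev extension in every dimension [11]; see also the simultaneous extension theorem of Frank, Koskela and Mishra [12]. In those problems, the gradient of the given function is measured only on the set. Here it is measured on all of $\mathbb R^d$, so the hypothesis is much weaker and the answer depends on $d$. To our knowledge, the planar converse below is new.

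We obtain the following results for the kernels and meshes specified in Section 2.

1. In every dimension $d\ge2$ and for every $\delta>0$, the condition number is comparable to a ratio of capacities. The comparison constants do not depend on the domain.
2. In the plane, horizon robustness is equivalent to measure density of the constrained region, up to a polar set. We give upper and lower bounds in terms of the density constant.
3. For $d\ge3$, this equivalence is false. It is restored by a Hausdorff content bound of any dimension $s>d-2$, and $s=d-2$ does not suffice.
4. Both planar bounds are attained on uniformly meshed polygons. We also determine the order of the condition number for a notch at every horizon $\delta\le1$.

Section 2 fixes the setting and states the theorems. Sections 3 and 4 contain the continuous and discrete estimates, which are combined in Section 5. Section 6 treats the polygonal examples, and Section 7 gives conclusions.

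## 2. Nonlocal formulation, preconditioner and main results

### 2.1. Nonlocal diffusion problem

Let $d\ge2$, let $\Omega\subset\mathbb R^d$ be nonempty, bounded and open, and put $E=\mathbb R^d\setminus\Omega$. Functions on $\Omega$ are extended by zero. We write $\|\cdot\|_S$ for the $L^2(S)$ norm, omitting $S$ when $S=\mathbb R^d$, and $B(x,r)$ for an open ball.

The kernel $\rho$ is even, nonnegative, vanishes outside $B(0,1)$, and satisfies
$$
\|\rho\|_{L^1}\le M_\rho,\qquad \rho\ge\rho_*>0\quad\text{a.e. in }B(0,r_*),\qquad 0<r_*\le1. \tag{2.1}
$$
This class includes the cell-averaged kernels of [1, Proposition 4.1]. The homogeneous volume-constrained problem has the bilinear form
$$
a_\delta(u,v)=\delta^{-(d+2)}\iint_{\mathbb R^d\times\mathbb R^d}\rho\Big(\frac{y-x}{\delta}\Big)(u(y)-u(x))(v(y)-v(x))\,dy\,dx
$$
on $L^2(\Omega)$.

Let $K$ be the Dirichlet Laplacian, whose form domain $H_0^1(\Omega)$ is the closure of $C_c^\infty(\Omega)$. Let $\beta$ lie in a fixed interval $[\beta_-,\beta_+]\subset(0,\infty)$; the choice in [1] is $\beta=1/(2\|\rho\|_{L^1})$. The undiscretized preconditioner is $\mathcal B=K^{-1}+\beta\delta^2I$. Its condition number $\kappa(\Omega,\delta)$ is the supremum of $a_\delta(u,u)/(\mathcal B^{-1}u,u)$ over nonzero $u\in L^2(\Omega)$, divided by the infimum.

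### 2.2. Finite element discretization and preconditioner

For the discrete results, assume that $\overline\Omega$ is the union of a conforming simplicial mesh $\mathcal T_h$ and that $\partial\Omega$ is a union of closed mesh faces of any dimensions. Slits and isolated constrained nodes are allowed. Each element has diameter at most $h$ and contains a ball of radius $h/\sigma$.

Let $V_h^0\ne\{0\}$ be the continuous piecewise affine functions vanishing on $\partial\Omega$, with nodal basis $\{\phi_i\}$. Let $A_h$, $K_h$ and $M_h$ be the matrices of $a_\delta$, the Dirichlet form and the $L^2$ inner product. Put $D_h=\operatorname{diag}(\int\phi_i)$ and
$$
B_h=G_h+\beta\delta^2D_h^{-1},\qquad c_GK_h^{-1}\preceq G_h\preceq C_GK_h^{-1}, \tag{2.2}
$$
where $G_h$ is symmetric and $c_G,C_G>0$. We write $\kappa(B_hA_h)$ for the ratio of the extreme eigenvalues of $B_hA_h$.

Constants in $\lesssim$ and $\asymp$ depend only on $d$ and, where these occur, on $M_\rho,\rho_*,r_*,\beta_\pm,\sigma,c_G,C_G$. **They never depend on $\Omega$, $h$ or $\delta$.**

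### 2.3. Characterization of robustness

A *constraint set* is a closed set with bounded complement. Examples are $E$ and
$$
E^h=\{x:\operatorname{dist}(x,E)\le h\}.
$$
The following definitions apply to any constraint set $E$.

Let $\mathrm{Lip}_c$ denote the compactly supported Lipschitz functions. For compact $F$, define
$$
\mathcal E_E(w)=\|\nabla w\|^2+\delta^{-2}\|w\|_E^2,\qquad
\operatorname{Cap}_{\delta,E}(F)=\inf\{\mathcal E_E(w):w\in\mathrm{Lip}_c,\ w\ge1\text{ on }F\}.
$$
We omit the subscript $E$ when $E=\mathbb R^d$. Thus $\operatorname{Cap}_\delta$ is the Bessel capacity at scale $\delta$, while $\operatorname{Cap}_{\delta,E}$ charges the zeroth-order term only on $E$. Both are monotone and subadditive in $F$.

Let $\Gamma(E,\delta)\ge1$ be the least constant such that
$$
\operatorname{Cap}_\delta(F)\le\Gamma(E,\delta)\operatorname{Cap}_{\delta,E}(F)\quad\text{for all compact }F\subset E, \tag{2.3}
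$$
and set $\Gamma^*(E)=\sup_{\delta>0}\Gamma(E,\delta)$.

**Theorem 2.1 (capacity formula).** *Let $\delta>0$.*

*(i) In the setting of Section 2.1, $\kappa(\Omega,\delta)\asymp\Gamma(E,\delta)$.*

*(ii) In the setting of Section 2.2,*
$$
\lambda_{\max}(B_hA_h)\asymp1,\qquad \lambda_{\min}(B_hA_h)\asymp\Gamma(E^h,\delta)^{-1}.
$$
*In particular, $\kappa(B_hA_h)\asymp\Gamma(E^h,\delta)$.*

A set is *polar* if all its compact subsets have $\operatorname{Cap}_1=0$. Borel polar sets have measure zero. Define
$$
\Theta(x,r)=\frac{|E\cap B(x,r)|}{|B(x,r)|},\qquad E_*=\{x:\Theta(x,r)>0\text{ for all }r>0\}.
$$
Then $E_*\subset E$ is a constraint set and $|E\setminus E_*|=0$. The *lower density* of $E$ is
$$
\theta(E)=
\begin{cases}
\inf\{\Theta(x,r):x\in E_*,\ r>0\}&\text{if }E\setminus E_*\text{ is polar},\\
0&\text{otherwise}.
\end{cases}
$$
Thus $\theta(E)>0$ is the measure density condition up to a polar set. The polar set plays no role for $E^h$, since $(E^h)_*=E^h$. Finally, put
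$$
\Phi(\theta)=\frac{\log(e^e/\theta)}{\log\log(e^e/\theta)}\quad(0<\theta\le1),\qquad \Phi(0)=\infty.
$$

**Theorem 2.2 (planar characterization).** *There are absolute constants $c,C>0$ such that every constraint set $E\subset\mathbb R^2$ satisfies*
$$
c\,\Phi(\theta(E))\le\Gamma^*(E)\le C/\theta(E). \tag{2.4}
$$
*Consequently, for $d=2$:*

*(i) In the setting of Section 2.1, $\kappa(\Omega,\delta)$ stays bounded as $\delta\to0$ if and only if $\theta(E)>0$.*

*(ii) For any family of domains and meshes as in Section 2.2, with common constants, $\kappa(B_hA_h)$ is bounded over the family and over all $\delta>0$ if and only if $\inf\theta(E^h)>0$.*

Section 6 shows that neither bound in (2.4) can be improved in order.

Let $\mathcal H^s_\infty(F)$ be the infimum of $\sum_j(\operatorname{diam}U_j)^s$ over countable covers of $F$. We call $E$ *$s$-thick with constant $\tau>0$* if
$$
\mathcal H^s_\infty\big(E\cap\overline B(x,r)\big)\ge\tau r^s\quad\text{for all }x\in E,\ r>0.
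$$

**Theorem 2.3 (general dimension).** *Let $E\subset\mathbb R^d$ be a constraint set.*

*(i) We have $\Gamma^*(E)\lesssim1/\theta(E)$.*

*(ii) If $E$ is $s$-thick with constant $\tau$ for some $s\in(d-2,d]$, then*
$$
\Gamma^*(E)\ge c(d,s)\,\tau\,\theta(E)^{-(s-d+2)/2}.
$$

*(iii) For every $d\ge3$, there is a $(d-2)$-thick constraint set with $\Gamma^*(E)<\infty$ and $\theta(E)=0$.*

A connected planar constraint set is $1$-thick with $\tau=1$, so its lower bound improves to $c\,\theta(E)^{-1/2}$.

For a Lipschitz domain, $E=E_*$ and $\theta(E)>0$. Treating $r\le2h$ and $r>2h$ separately gives $\theta(E^h)\ge4^{-d}\theta(E)$. Theorems 2.1 and 2.3(i) therefore recover [1, Theorem 2.2] for $d\ge2$, with the bound $C/\theta(E)$ and with no restriction on $\delta$.

## 3. Continuous estimates

For an open set $U$ and $w\in L^2(\mathbb R^d)$, define
$$
p_U(w)=\min_{v\in H_0^1(U)}\{\|\nabla v\|^2+\delta^{-2}\|w-v\|^2\},\qquad p=p_{\mathbb R^d}.
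$$
We use the whole-space estimate of [1, Lemma 3.1 and the proof of Theorem 3.3]: under (2.1), for every $\delta>0$ and $u\in L^2(\mathbb R^d)$,
$$
a_\delta(u,u)\asymp p(u)=\int_{\mathbb R^d}\frac{|\xi|^2}{1+\delta^2|\xi|^2}|\widehat u(\xi)|^2\,d\xi. \tag{3.1}
$$

### 3.1. Capacity bounds

If a ball $B$ of radius $R$ satisfies $|E\cap B|\ge\vartheta|B|$, then
$$
\|w\|_B^2\lesssim\vartheta^{-1}\big(\|w\|_{E\cap B}^2+R^2\|\nabla w\|_B^2\big). \tag{3.2}
$$
Indeed, the mean $m$ of $w$ over $B$ satisfies $|E\cap B|m^2\le2\|w\|_{E\cap B}^2+2\|w-m\|_B^2$, and the Poincaré inequality applies.

**Lemma 3.1.** *Let $E$ be a constraint set.*

*(a) If $F\subset E$ is compact and $\Theta(x,\delta)\ge\vartheta>0$ on $F$, then $\operatorname{Cap}_\delta(F)\lesssim\vartheta^{-1}\operatorname{Cap}_{\delta,E}(F)$.*

*(b) If $\mathbb R^d\setminus E$ lies in a ball of radius $R$, then $\Gamma(E,\delta)\lesssim1+R^2/\delta^2$.*

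*(c) If $E'\subset E$ is a constraint set and $E\setminus E'$ is polar, then $\Gamma(E,\delta)=\Gamma(E',\delta)$.*

*(d) If $\Gamma^*(E)<\infty$, then $E\setminus E_*$ is polar.*

*Proof.* (a) Let $w\in\mathrm{Lip}_c$ satisfy $w\ge1$ on $F$, and set $\chi=(1-\operatorname{dist}(\cdot,F)/\delta)_+$. Choose a maximal $\delta$-separated set $\{x_j\}\subset F$. The balls $B(x_j,2\delta)$ cover $\{\chi>0\}$ with bounded overlap. Summing (3.2) over them gives $\mathcal E(\chi w)\lesssim\vartheta^{-1}\mathcal E_E(w)$.

(b) Apply (3.2) on the concentric ball of radius $2R$, with $\vartheta=1/2$. This gives $\mathcal E(w)\lesssim(1+R^2/\delta^2)\mathcal E_E(w)$.

(c) We have $\mathcal E_E=\mathcal E_{E'}$, so $\Gamma(E',\delta)\le\Gamma(E,\delta)$. Let $F\subset E$ be compact, let $g\in\mathrm{Lip}_c$ satisfy $g\ge1$ on $F\cap E'$, and let $0<\varepsilon<1$. The compact set $F\cap\{g\le1-\varepsilon\}$ is polar. Subadditivity gives $\operatorname{Cap}_\delta(F)\le(1-\varepsilon)^{-2}\mathcal E(g)$. Hence
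$$
\operatorname{Cap}_\delta(F)=\operatorname{Cap}_\delta(F\cap E')\le\Gamma(E',\delta)\operatorname{Cap}_{\delta,E}(F).
$$

(d) Let $F\subset E\setminus E_*$ be compact. Choose $w\in\mathrm{Lip}_c$ equal to $1$ on $F$ and $0$ on $E_*$. Then $\mathcal E_E(w)=\|\nabla w\|^2$ for every $\delta$. By (2.3) with $\delta=1/n$, there are $g_n\in\mathrm{Lip}_c$ with $g_n\ge1$ on $F$ and $\|\nabla g_n\|^2+n^2\|g_n\|^2$ bounded. Thus $g_n\to0$ weakly in $H^1$. By Mazur's lemma, convex combinations converge strongly to zero, so $\operatorname{Cap}_1(F)=0$. ∎

For lower bounds, let $Y_\delta(z)=\delta^{2-d}Y_1(z/\delta)$ be the fundamental solution of $-\Delta+\delta^{-2}$. It is positive and radially decreasing. For $|z|\ge1$, we have $Y_1(z)\lesssim e^{-|z|}$. For $|z|\le1$, we have $Y_1(z)\lesssim\log(e/|z|)$ if $d=2$, and $Y_1(z)\lesssim|z|^{2-d}$ if $d\ge3$.

The dual description of capacity [15, Section 2.2] gives, for every probability measure $\mu$ on a compact set $F$,
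$$
\operatorname{Cap}_\delta(F)^{-1}\le\iint Y_\delta(y-z)\,d\mu(z)\,d\mu(y)\le\sup_{y\in F}\int Y_\delta(y-z)\,d\mu(z). \tag{3.3}
$$

The next lemma converts $\Gamma$ into an approximation constant. Its proof uses Maz'ya's decomposition into level sets [13].

**Lemma 3.2.** *Let $E$ be a constraint set with complement $U$. Let $\Lambda(E,\delta)$ be the least constant such that*
$$
p_U(w)\le\Lambda(E,\delta)\,\mathcal E_E(w)\quad\text{for all }w\in H^1(\mathbb R^d).
$$
*Then $\Gamma(E,\delta)\le2+2\Lambda(E,\delta)$ and $\Lambda(E,\delta)\le50\,\Gamma(E,\delta)$.*

*Proof.* Let $w\in\mathrm{Lip}_c$ satisfy $w\ge1$ on a compact set $F\subset E$. For every $v\in C_c^\infty(U)$, we also have $w-v\ge1$ on $F$. Therefore
$$
\operatorname{Cap}_\delta(F)\le2\|\nabla w\|^2+2p_U(w)\le(2+2\Lambda)\mathcal E_E(w),
$$
which proves the first inequality.

For the second, it suffices by density to take $w\in\mathrm{Lip}_c$. For $k\in\mathbb Z$, put
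$$
F_k=E\cap\{|w|\ge2^k\},\qquad w_k=\min\{1,(2^{1-k}|w|-1)_+\}.
$$
Then $w_k=1$ on $F_k$. Almost everywhere,
$$
\sum_k4^k|\nabla w_k|^2\le4|\nabla w|^2,\qquad \sum_k4^kw_k^2\le\tfrac{16}{3}w^2.
$$
Hence $\sum_k4^k\operatorname{Cap}_\delta(F_k)\le6\Gamma\,\mathcal E_E(w)$.

Fix $m\in\mathbb Z$ and $\varepsilon>0$. Only finitely many $F_k$ with $k\ge m$ are nonempty. For these indices, choose nonnegative $g_k\in\mathrm{Lip}_c$ with $g_k\ge1$ on $F_k$ and
$$
\sum_k4^k\mathcal E(g_k)\le6\Gamma\,\mathcal E_E(w)+\varepsilon.
$$
Let $g=\max_k2^{k+1}g_k$, with $g=0$ if there are no such indices. Then $\mathcal E(g)\le24\Gamma\,\mathcal E_E(w)+4\varepsilon$, and $|w|\le2^m+g$ on $E$.

The function
$$
v=\operatorname{sgn}(w)\,(|w|-2^m-g)_+
$$
belongs to $\mathrm{Lip}_c$ and vanishes on $E$, so $v\in H_0^1(U)$. Moreover, $|\nabla v|\le|\nabla w|+|\nabla g|$ and $|w-v|\le g+\min\{|w|,2^m\}$. Consequently,
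$$
p_U(w)\le2\|\nabla w\|^2+2\mathcal E(g)+2\delta^{-2}\big\|\min\{|w|,2^m\}\big\|^2.
$$
Letting $m\to-\infty$ and $\varepsilon\to0$ gives $\Lambda\le2+48\Gamma\le50\Gamma$. ∎

### 3.2. Density in the plane

We now use (2.3) at two different horizons. The first forces the area of $E$ in concentric discs to grow at a definite rate. This growth produces a large capacity at the second horizon, which in turn forces a large area. The passage from growth to capacity parallels Pommerenke's theorem on uniformly perfect sets [14].

**Proposition 3.3.** *There are absolute constants $N_0,C$ such that, if $E\subset\mathbb R^2$ is a constraint set and $\max\{\Gamma^*(E),N_0\}\le N<\infty$, then*
$$
\theta(E)\ge\exp(-CN\log N).
$$

*Proof.* Write $V(x,r)=|E\cap B(x,r)|$ and $F=E\cap\overline B(x,r)$. For $R>r$, the logarithmic cutoff
$$
\psi(y)=\min\Big\{1,\frac{\log_+(R/|y-x|)}{\log(R/r)}\Big\} \tag{3.4}
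$$
has Dirichlet energy $2\pi/\log(R/r)$. Thus, for every $\delta>0$,
$$
\operatorname{Cap}_\delta(F)\le N\Big(\frac{2\pi}{\log(R/r)}+\frac{V(x,R)}{\delta^2}\Big). \tag{3.5}
$$
When $|F|>0$, let $\mu$ be normalized area measure on $F$.

*Step 1: growth of area.* Suppose $V=V(x,r)>0$. Choose $\delta^2=N^3V$, and define $\varrho$ by $\pi\varrho^2=V$. Since $Y_\delta$ is radially decreasing and $\delta/\varrho=\sqrt\pi N^{3/2}$,
$$
\int Y_\delta(y-z)\,d\mu(z)\le\frac1V\int_{B(0,\varrho)}Y_\delta\le C_1\log N,
$$
where $C_1\ge1$ is absolute. Set
$$
L=\exp(4\pi C_1N\log N).
$$
By (3.3) and (3.5) with $R=Lr$,
$$
\frac1{C_1\log N}\le\frac1{2C_1\log N}+\frac{V(x,Lr)}{N^2V}.
$$
For sufficiently large $N_0$, this yields
$$
V(x,Lr)\ge N\,V(x,r)\quad\text{for all }x\in\mathbb R^2,\ r>0. \tag{3.6}
$$
The case $V(x,r)=0$ is trivial.

*Step 2: density at a doubling radius.* Suppose $0<V(x,2r)\le4V(x,r)$. For $y\in F$ and integers $j\ge0$, iteration of (3.6) gives
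$$
\mu\big(B(y,L^{-j}r)\big)\le N^{-j}\frac{V(y,r)}{V(x,r)}\le4N^{-j}. \tag{3.7}
$$
Now choose $\delta=L^{-3}r$. Split the potential of $\mu$ into the region $|y-z|\ge L\delta$, the region $\delta\le|y-z|<L\delta$, and the shells $L^{-j-1}r\le|y-z|<L^{-j}r$ with $j\ge3$. The bounds on $Y_1$ and (3.7) give
$$
\int Y_\delta(y-z)\,d\mu(z)\lesssim e^{-L}+N^{-2}+\sum_{j\ge3}jN^{-j}\log L\lesssim N^{-2}\log N.
$$
Combining (3.3) with (3.5) for $R=2r$, we obtain an absolute $c>0$ such that
$$
\frac{cN}{\log N}\le\frac{2\pi}{\log2}+\frac{V(x,2r)}{\delta^2}.
$$
For sufficiently large $N_0$, this forces $V(x,2r)\ge\delta^2$. Hence
$$
\Theta(x,2r)\ge\theta_0:=L^{-6}/(4\pi).
$$

*Step 3: all radii.* If the hypothesis of Step 2 fails, then $\Theta(x,2r)\ge\Theta(x,r)$. In either case, $\Theta(x,2r)\ge\min\{\theta_0,\Theta(x,r)\}$. Iteration gives
$$
\Theta(x,r)\ge\min\{\theta_0,\Theta(x,2^{-n}r)\}\quad\text{for all }n\ge1.
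$$
At a Lebesgue density point $x$ of $E$, letting $n\to\infty$ yields $\Theta(x,r)\ge\theta_0$. These points are dense in $E_*$, and $\Theta(\cdot,r)$ is continuous. The bound therefore holds on $E_*$. Lemma 3.1(d) now gives $\theta(E)\ge\theta_0$. ∎

## 4. Discrete estimates

Throughout this section, the assumptions of Section 2.2 hold. Let $x_i$ denote the mesh vertices, and let $m_i$ be the mean of $w$ over $B(x_i,h)$. We use the quasi-interpolant of Clément type [16]
$$
I_hw=\sum_{x_i\in\Omega}m_i\phi_i\in V_h^0.
$$

**Lemma 4.1.** *For $u\in V_h^0$ and $w\in H^1(\mathbb R^d)$,*
$$
\|\nabla u\|\lesssim\|\nabla w\|+h^{-1}\|u-w\|, \tag{4.1}
$$
$$
\|u\|_{E^{2h}}\lesssim h\|\nabla u\|, \tag{4.2}
$$
$$
\|w-I_hw\|\lesssim h\|\nabla w\|+\|w\|_{E^h}. \tag{4.3}
$$

*Proof.* Let $w_T$ be the mean of $w$ over an element $T$. The inverse and Poincaré inequalities give
$$
\|\nabla u\|_T\lesssim h^{-1}\|u-w_T\|_T\lesssim h^{-1}\|u-w\|_T+\|\nabla w\|_T.
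$$
Squaring and summing proves (4.1).

The zero extension of $u$ is Lipschitz, and each $x\in E^{2h}$ is within $2h$ of one of its zeros. Every element meeting $\overline B(x,2h)$ lies in $B(x,4h)$ and has measure comparable to $h^d$. Since $\nabla u$ is constant on elements,
$$
|u(x)|^2\lesssim h^{2-d}\|\nabla u\|_{B(x,4h)}^2.
$$
Integration in $x$ proves (4.2).

For (4.3), let $\omega_T$ be the ball of radius $2h$ about a vertex of $T$, and let $m$ be the mean of $w$ over $\omega_T$. In terms of the barycentric coordinates $\lambda_i$ of $T$,
$$
w-I_hw=(w-m)+\sum_{x_i\in T}(m-m_i)\lambda_i+\sum_{x_i\in T\cap E}m_i\lambda_i\quad\text{on }T.
$$
The first two terms have $L^2(T)$ norm $\lesssim h\|\nabla w\|_{\omega_T}$. The last has norm $\lesssim\|w\|_{E^h\cap\omega_T}$, because $B(x_i,h)\subset E^h\cap\omega_T$ for $x_i\in T\cap E$. The balls $\omega_T$ have bounded overlap, and $I_hw=0$ on $E$. Summing the squared estimates proves (4.3). ∎

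For $u\in V_h^0$, define
$$
p_h(u)=\min_{v\in V_h^0}\{\|\nabla v\|^2+\delta^{-2}\|u-v\|^2\}\ge p(u).
$$

**Lemma 4.2.** *With extrema taken over nonzero $u\in V_h^0$,*
$$
\min\frac{p_h(u)}{p(u)}\asymp1,\qquad \Lambda_h:=\max\frac{p_h(u)}{p(u)}\asymp\Gamma(E^h,\delta).
$$

*Proof.* By (4.1),
$$
\|\nabla u\|^2\lesssim\max\{1,\delta^2/h^2\}\,p(u). \tag{4.4}
$$
A nodal basis function satisfies $\|\phi_i\|\le h\|\nabla\phi_i\|$. Testing with $v=\phi_i$ and $v=0$ therefore gives
$$
p_h(\phi_i)\le\min\{1,h^2/\delta^2\}\|\nabla\phi_i\|^2\lesssim p(\phi_i).
$$
This proves the first assertion.

If $\delta\le h$, then (4.4) gives $\Lambda_h\asymp1$. Also, $E^h$ is a union of closed balls of radius $h$, so it has density at least $2^{-d}$ in $B(x,\delta)$ for every $x\in E^h$. Lemma 3.1(a) gives $\Gamma(E^h,\delta)\asymp1$.

Now let $h\le\delta$, and put $U=\mathbb R^d\setminus E^h$ and $\Lambda=\Lambda(E^h,\delta)$. By Lemma 3.2, it suffices to show $\Lambda_h\lesssim1+\Lambda$ and $\Lambda\lesssim\Lambda_h$.

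For the first bound, take $u\in V_h^0$ and let $w$ attain $p(u)$. By (4.1) and (4.2),
$$
\|w\|_{E^h}\le\|u-w\|+\|u\|_{E^h}\lesssim\|u-w\|+h\|\nabla w\|.
$$
Thus $\mathcal E_{E^h}(w)\lesssim p(u)$, and there is $v\in H_0^1(U)$ with
$$
\|\nabla v\|^2+\delta^{-2}\|w-v\|^2\lesssim\Lambda\,p(u).
$$
Since $v=0$ a.e. on $E^h$, estimates (4.3) and (4.1) give $\|v-I_hv\|\lesssim h\|\nabla v\|$ and $\|\nabla I_hv\|\lesssim\|\nabla v\|$. Testing $p_h(u)$ with $I_hv$ yields $p_h(u)\lesssim(1+\Lambda)p(u)$.

For the second bound, take $w\in H^1(\mathbb R^d)$ and set $u=I_hw$. By (4.3),
$$
p(u)\le\|\nabla w\|^2+\delta^{-2}\|u-w\|^2\lesssim\mathcal E_{E^h}(w).
$$
The function $v_h$ attaining $p_h(u)$ therefore satisfies
$$
\|\nabla v_h\|^2+\delta^{-2}\|w-v_h\|^2\lesssim\Lambda_h\,\mathcal E_{E^h}(w).
$$
Set $v=\min\{1,\operatorname{dist}(\cdot,E^h)/h\}\,v_h\in H_0^1(U)$. The cutoff equals $1$ outside $E^{2h}$, so (4.2) gives $\|v-v_h\|\lesssim h\|\nabla v_h\|$ and $\|\nabla v\|\lesssim\|\nabla v_h\|$. Hence $p_U(w)\lesssim\Lambda_h\mathcal E_{E^h}(w)$. ∎

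## 5. Proofs of Theorems 2.1–2.3

### 5.1. Proof of Theorem 2.1

(i) By the spectral theorem, $p_\Omega$ is the quadratic form of $(K^{-1}+\delta^2I)^{-1}$ on $L^2(\Omega)$. In view of (3.1), $\kappa(\Omega,\delta)$ is comparable to the ratio of the supremum and infimum of $p_\Omega/p$ on nonzero functions in $L^2(\Omega)$.

We have $p(u)\le p_\Omega(u)\le\delta^{-2}\|u\|^2$. For $u_n=\varphi\cos(nx_1)$ with $0\ne\varphi\in C_c^\infty(\Omega)$, formula (3.1) gives $p(u_n)/\|u_n\|^2\to\delta^{-2}$. Thus the infimum is $1$.

Denote the supremum by $\Lambda_0$, and write $\Lambda=\Lambda(E,\delta)$. For $w\in H^1(\mathbb R^d)$, put $u=\mathbf 1_\Omega w$. Then $p(u)\le\mathcal E_E(w)$ and
$$
p_\Omega(w)=p_\Omega(u)+\delta^{-2}\|w\|_E^2\le(\Lambda_0+1)\mathcal E_E(w).
$$
Conversely, let $u\in L^2(\Omega)$ and let $w$ attain $p(u)$. Since $u=0$ on $E$, we have $\mathcal E_E(w)\le p(u)$. Therefore
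$$
p_\Omega(u)\le2p_\Omega(w)+2\delta^{-2}\|u-w\|^2\le(2\Lambda+2)p(u).
$$
Thus $\Lambda_0\asymp1+\Lambda$, and Lemma 3.2 proves (i).

(ii) Minimizing the quadratic expression defining $p_h$ shows that its matrix is $(K_h^{-1}+\delta^2M_h^{-1})^{-1}$. The element mass matrices give $(d+2)^{-1}D_h\preceq M_h\preceq D_h$. These facts appear in [1, Section 4.2] and use no property of $\partial\Omega$.

If $X$ is the coefficient vector of $u\in V_h^0$, then (2.2) and (3.1) yield
$$
\frac{X^TA_hX}{X^TB_h^{-1}X}\asymp\frac{p(u)}{p_h(u)}.
$$
Lemma 4.2 completes the proof. ∎

**Remark (changing the mass weight).** If $\Omega$ contains a ball of radius $\delta$, replacing $\mathcal B$ by $K^{-1}+t^2I$ cannot improve the order of the condition number, for any $t>0$. To see this, let $q$ be $p_\Omega$ with $t$ in place of $\delta$. If $t\ge\delta$, then $q\ge(\delta/t)^2p_\Omega$, while the functions $u_n$ above give $\sup p/q\ge(t/\delta)^2$. If $t\le\delta$, then $q\ge p_\Omega$, while a fixed bump rescaled to the ball gives $\sup p/q\gtrsim1$. In both cases, $(\sup q/p)(\sup p/q)\gtrsim\Lambda_0$.

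### 5.2. Proof of Theorem 2.2

If $\theta(E)>0$, parts (c) and (a) of Lemma 3.1 give, in every dimension,
$$
\Gamma(E,\delta)=\Gamma(E_*,\delta)\lesssim1/\theta(E). \tag{5.1}
$$

For the lower bound, assume $\Gamma^*(E)<\infty$ and take $N=\max\{\Gamma^*(E),N_0\}$. Proposition 3.3 gives
$$
\log(e^e/\theta(E))\lesssim N\log N.
$$
Since $t/\log t$ increases for $t\ge e$, it follows that $\Phi(\theta(E))\lesssim N\lesssim\Gamma^*(E)$. This proves (2.4).

Assertions (i) and (ii) now follow from Theorem 2.1. For (i), Lemma 3.1(b) shows that boundedness as $\delta\to0$ is equivalent to boundedness over all $\delta>0$. ∎

**Remark (spectral and restricted operators).** Every complete Bernstein function has the form
$$
f(\lambda)=c_0+c_1\lambda+\int_{(0,\infty)}\frac{\lambda}{1+\delta^2\lambda}\,d\nu(\delta),
$$
with $c_0,c_1\ge0$ and a positive measure $\nu$. Hence, for a bounded open set $\Omega\subset\mathbb R^2$, the forms of $f(K)$ and $f(-\Delta)$ are comparable on $C_c^\infty(\Omega)$, uniformly in $f$, if and only if $\theta(E)>0$. This identifies the exact planar condition for such a uniform comparison; compare the cone condition in [7].

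### 5.3. Proof of Theorem 2.3

Part (i) is (5.1).

(ii) Fix $x\in E$ and $r>0$, and put $F=E\cap\overline B(x,r)$. Frostman's lemma [17, Theorem 8.8] provides a probability measure $\mu$ on $F$ with
$$
\mu(B(y,t))\lesssim\tau^{-1}(t/r)^s\quad\text{for all }y,\ t>0.
$$
Sum the potential of $\mu$ over dyadic shells of radii $2^k\delta$, $k\in\mathbb Z$. The series converges because $s>d-2$. By (3.3),
$$
\operatorname{Cap}_\delta(F)\ge c(d,s)\,\tau\,r^{d-2}(r/\delta)^{s-d+2}.
$$
Take any $\vartheta>\Theta(x,2r)$ and choose $\delta=\sqrt\vartheta\,r$. A linear cutoff between radii $r$ and $2r$ gives $\operatorname{Cap}_{\delta,E}(F)\lesssim r^{d-2}$. Thus
$$
\Gamma^*(E)\ge c(d,s)\,\tau\,\vartheta^{-(s-d+2)/2}.
$$
If $\Gamma^*(E)<\infty$, this also shows that $E=E_*$. Taking the supremum over $x,r,\vartheta$ proves (ii).

(iii) For $k\ge3$, put $z_k=2^{-k}e_1$ and $a_k=4^{-k}$. Define
$$
E'=\{|x|\ge1\}\cup\{0\}\cup\bigcup_{k\ge3}\overline B(z_k,a_k),\qquad
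E=E'\cup(\mathbb R^{d-2}\times\{0\}).
$$
The balls $\omega_k=B(z_k,2^{-k-2})$ are disjoint and contain $B(z_k,2a_k)$. The density of $E$ in $\omega_k$ is $2^{(2-k)d}$, so $\theta(E)=0$.

The subspace $\mathbb R^{d-2}\times\{0\}$ contains every $z_k$. Thus each ball of radius $r$ centered in $E$ contains a $(d-2)$-dimensional disc in $E$ of radius comparable to $r$. Hence $E$ is $(d-2)$-thick. The subspace is polar, as logarithmic cutoffs in the two normal variables show. By Lemma 3.1(c), it remains to bound $\Gamma(E',\delta)$.

Let $F\subset E'$ be compact, and let $w\in\mathrm{Lip}_c$ satisfy $w\ge1$ on $F$. Lemma 3.1(a) applies, with a dimensional constant, to the part of $F$ in $\{|x|\ge1\}$ or in a ball with $a_k\ge\delta$.

The rest of $F$ is covered by $\overline B(0,\delta)$ and finitely many balls $\overline B(z_k,a_k)$ with $a_k<\delta$. Let $\chi$ be the maximum of their linear cutoffs to the doubled balls. Then
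$$
\mathcal E(\chi w)\lesssim\|\nabla w\|^2+\delta^{-2}\|w\|_{B(0,2\delta)}^2+\sum_ka_k^{-2}\|w\|_{B(z_k,2a_k)}^2.
$$
The Hölder inequality and the Sobolev inequality on $\omega_k$ give
$$
a_k^{-2}\|w\|_{B(z_k,2a_k)}^2\lesssim\|w\|_{L^{2d/(d-2)}(\omega_k)}^2\lesssim\int_{\omega_k}\Big(|\nabla w|^2+\frac{w^2}{|x|^2}\Big).
$$
Hardy's inequality $\int w^2/|x|^2\lesssim\|\nabla w\|^2$, valid for $d\ge3$, now yields $\mathcal E(\chi w)\lesssim\|\nabla w\|^2$. By subadditivity, $\Gamma^*(E')\lesssim1$. ∎

## 6. Sharpness on polygons

Divide $Q=(-1,1)^2$ into squares of side $\eta=1/n$, with $n\ge16$, and cut each square along a diagonal. Then $h=\sqrt2\eta$. In each example, $\Omega=Q\setminus Z$ is a Lipschitz polygon and $Z$ is a union of closed mesh squares. We take $G_h=K_h^{-1}$, so any deterioration comes from the constraint. We prove the following orders as $h\to0$.

| Constraint | $\theta(E^h)$ | $\sup_\delta\kappa(B_hA_h)$ | Bound attained |
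|---|---|---|---|
| Small inclusion | $h^2$ | $\log(1/h)/\log\log(1/h)$ | Lower bound in (2.4) |
| Notch | $h$ | $h^{-1/2}$ | Theorem 2.3(ii), $s=1$ |
| Comb | $h^{2/3}$ | $h^{-2/3}$ | Upper bound in (2.4) |

All densities below refer to $E^h=S\cup Z^h$, where $S=\mathbb R^2\setminus(-1+h,1-h)^2$. We have $\Theta(x,r)\ge1/2$ if $x\in S$ or $r\ge2$. By Lemma 3.1, $\Gamma(E^h,\delta)\asymp1$ when $\delta\le h$ or $\delta\ge1$. For upper bounds, Lemma 3.1(a) and subadditivity leave only compact sets $F\subset Z^h$ and horizons $h<\delta<1$.

### 6.1. A small inclusion

Let $Z=[0,\eta]^2$. Since $\overline B(0,h)\subset Z^h\subset\overline B(0,2h)$, we have $\theta(E^h)\asymp h^2$. The lower bound in the table follows from Theorem 2.2.

For the upper bound, let $w\in\mathrm{Lip}_c$ satisfy $w\ge1$ on $F\subset Z^h$, and let $m$ be its mean over $B(0,h)$. Let $\chi$ be the linear cutoff between radii $2h$ and $3h$. Let $\psi$ be (3.4), centered at $0$, with radii $2h$ and $4\delta$. The function $g=\chi(w-m)+m\psi$ equals $w$ on $Z^h$. The Poincaré inequality and direct integration give
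$$
\mathcal E(g)\lesssim\|\nabla w\|^2+\frac{m^2}{\log(2\delta/h)}.
$$

By Cauchy–Schwarz, $m^2\lesssim(\delta/h)^2\mathcal E_{E^h}(w)$. Also, the circular means of $w$ satisfy
$$
|\overline w(R)-\overline w(r)|^2\le(2\pi)^{-1}\log(R/r)\|\nabla w\|^2\quad(r<R).
$$
Average with respect to area over $r<h$ and over the annulus $2<R<3$, which lies in $E$. This gives $m^2\lesssim\ell\,\mathcal E_{E^h}(w)$, where $\ell=\log(1/h)$. Therefore
$$
\Gamma^*(E^h)\lesssim1+\sup_{t\ge1}\frac{\min\{t^2,\ell\}}{\log(2t)}\lesssim\frac{\ell}{\log\ell}.
$$
The last inequality follows by splitting at $t=\ell^{1/4}$.

### 6.2. A notch

Let $Z=[0,1]\times[0,\eta]$. Then $\theta(E^h)\asymp h$, and we claim that
$$
\kappa(B_hA_h)\asymp1+\frac{\delta}{h+\delta^2}\quad(0<\delta\le1). \tag{6.1}
$$

Apply $|f(0)|^2\le2\int_0^\delta(\delta^{-1}f^2+\delta|f'|^2)$ along vertical lines. If $F$ consists of horizontal segments of total length $l$, on lines at mutual distances at least $\delta$, this gives $\operatorname{Cap}_\delta(F)\ge l/(2\delta)$. If also $F\subset Z\cap B(0,2/3)$, a fixed cutoff supported in $\overline B(0,3/4)$ yields
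$$
\Gamma(E^h,\delta)\gtrsim\frac{l/\delta}{1+|Z^h|/\delta^2}. \tag{6.2}
$$
Taking $F=[0,1/2]\times\{0\}$ proves the lower bound in (6.1).

For $h<\delta<1$, the density at radius $\delta$ is $\gtrsim h/\delta$, so $\Gamma(E^h,\delta)\lesssim\delta/h$. In addition, on each vertical line,
$$
\sup_{|x_2|\le3}w^2\lesssim\int_{\mathbb R}|\partial_2w|^2\,dx_2+\int_1^2w^2\,dx_2.
$$
Thus $\|w\|_{\{|x_2|<3\delta\}}^2\lesssim\delta\,\mathcal E_{E^h}(w)$. Cutting off $w$ between $|x_2|=2\delta$ and $|x_2|=3\delta$ gives $\Gamma(E^h,\delta)\lesssim1/\delta$. The two upper bounds prove (6.1).

The maximum has order $h^{-1/2}$ and is reached at $\delta=\sqrt h$. Thus the exponent $1/2$ for connected planar constraints is sharp.

### 6.3. A comb

Let $n=k^3$ for an integer $k\ge4$, put $b=1/k$, and take
$$
Z=\bigcup_{|j|<k}[0,1]\times[jb,jb+\eta].
$$
For $x\in Z^h$ and $r\le4b$, we have $\Theta(x,r)\gtrsim\min\{1,h/r\}$. For $4b\le r\le2$, the disc $B(x,r)$ contains $\gtrsim r/b$ disjoint strips of $Z^h$, each with area $\gtrsim rh$. Hence $\theta(E^h)\gtrsim h/b\asymp b^2$.

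Choose $\delta=b$, and let $F$ consist of the segments $[0,1/2]\times\{jb\}$ with $|jb|\le1/4$. Their total length is comparable to $1/b$, while $|Z^h|\lesssim b^2$. The argument for (6.2) gives $\Gamma(E^h,b)\gtrsim b^{-2}$. Together with (2.4), this shows that
$$
\kappa(B_hA_h)\asymp\theta(E^h)^{-1}\asymp\delta^{-2}\asymp h^{-2/3}
$$
at this horizon, and that no horizon gives a larger order.

For $\delta\le1$ and $\Omega\subset Q$, estimates (3.1) and (3.2) give $\|u\|^2\lesssim a_\delta(u,u)\lesssim\delta^{-2}\|u\|^2$. Diagonal mass scaling alone therefore has condition number $O(\delta^{-2})$. On the comb, even an exact Poisson solve does not improve that order.

## 7. Conclusions

For integrable kernels satisfying (2.1) and linear elements on quasi-uniform meshes, the condition number of the Poisson–mass preconditioner is determined, up to domain-independent constants, by the capacity ratio $\Gamma(E^h,\delta)$. In the plane, robustness over all horizons can be decided from areas alone: it holds exactly when $E^h$ has uniformly positive lower density. The corresponding bounds are sharp on polygons. In higher dimensions, the capacity criterion remains necessary and sufficient. It reduces to measure density for constraints that are $s$-thick with $s>d-2$, but not for all constraints.

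## References

[1] J. Lu, Y. Nie, H. Zhang and P. Zhang, A mesh- and horizon-robust preconditioner for finite element discretizations of volume-constrained nonlocal diffusion problems, arXiv:2609.24143 (2026).

[2] S. A. Silling, Reformulation of elasticity theory for discontinuities and long-range forces, *J. Mech. Phys. Solids* 48 (2000), 175–209.

[3] Q. Du, M. Gunzburger, R. B. Lehoucq and K. Zhou, Analysis and approximation of nonlocal diffusion problems with volume constraints, *SIAM Rev.* 54 (2012), 667–696.

[4] M. Chen and W. Deng, Convergence analysis of a multigrid method for a nonlocal model, *SIAM J. Matrix Anal. Appl.* 38 (2017), 869–890.

[5] M. Schuster, C. Vollmann and V. Schulz, Schwarz methods for nonlocal problems, *J. Peridyn. Nonlocal Model.* 7 (2025), article 8.

[6] J. Zhang, T. Sun, H. Sun and J. Zhang, Spectral analysis of $\tau$-preconditioners for two-level Toeplitz systems with applications in nonlocal diffusion models, *J. Sci. Comput.* 106 (2026), article 21.

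[7] Z.-Q. Chen and R. Song, Two-sided eigenvalue estimates for subordinate processes in domains, *J. Funct. Anal.* 226 (2005), 90–113.

[8] L. Brasco and A. Salort, A note on homogeneous Sobolev spaces of fractional order, arXiv:1806.08945.

[9] S. N. Chandler-Wilde, D. P. Hewett and A. Moiola, Interpolation of Hilbert and Sobolev spaces: quantitative estimates and counterexamples, *Mathematika* 61 (2015), 414–443.

[10] S. Bechtel and M. Egert, Interpolation theory for Sobolev functions with partially vanishing trace on irregular open sets, arXiv:1807.02293.

[11] P. Hajłasz, P. Koskela and H. Tuominen, Sobolev embeddings, extensions and measure density condition, *J. Funct. Anal.* 254 (2008), 1217–1234.

[12] R. L. Frank, P. Koskela and R. Mishra, Sobolev extensions, interpolation inequalities and consequences, arXiv:2606.17738 (2026).

[13] V. Maz'ya, *Sobolev Spaces with Applications to Elliptic Partial Differential Equations*, 2nd ed., Springer, 2011.

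[14] Ch. Pommerenke, Uniformly perfect sets and the Poincaré metric, *Arch. Math.* 32 (1979), 192–199.

[15] D. R. Adams and L. I. Hedberg, *Function Spaces and Potential Theory*, Springer, 1996.

[16] Ph. Clément, Approximation by finite element functions using local regularization, *RAIRO Anal. Numér.* 9 (1975), 77–84.

[17] P. Mattila, *Geometry of Sets and Measures in Euclidean Spaces*, Cambridge University Press, 1995.
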